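\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,xspace,array}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{informal}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\newcommand{\T}{\text{\normalfont\upshape T}\xspace}
\newcommand{\F}{\text{\normalfont\upshape F}\xspace}
\newcommand{\Fib}{\mathrm{Fib}}
\newcommand{\ol}{\overline}
\renewcommand{\arraystretch}{1.2}

\begin{document}

\title{Sharper Erd\H{o}s--Selfridge Bounds for Nonmonotone CNFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the unordered CNF game, two players alternately choose a variable and give it a value. Player \T wants the CNF to end up true, and player \F wants it to end up false. Suppose \T has the first and last moves. Rahman and Watson showed that the smallest $k$-uniform CNF on which \F can force a win has between $1.5^k$ and $\Fib_{k+2}\approx 1.17\,r^k$ clauses, where $r\approx 1.618$ is the golden ratio.

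We improve both bounds, to $1.524^k$ and $\lceil r^k\rceil$. We also prove that $\lceil r^k\rceil$ is the exact answer for every $k$ if \F may only assign the value $0$, and likewise if \F must follow a pairing strategy. For unrestricted \F, the conjectured order $\Theta(r^k)$ remains open.
\end{abstract}

\section{Introduction}

The Erd\H{o}s--Selfridge Theorem \cite{ES} says that Maker, moving second, needs $2^k$ winning sets to win a Maker-Breaker game on a $k$-uniform hypergraph, and that this number is best possible. A Maker-Breaker game can be viewed as a game on a CNF with only positive literals. If negative literals are allowed, and each move chooses both a variable and its value, we get the \emph{unordered CNF game}. Breaker becomes the player \T, who wants to satisfy the CNF, and Maker becomes the player \F, who wants to falsify it. See \cite{Sch,RW20} for the complexity of determining the winner.

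Rahman and Watson \cite{RW} asked how many clauses \F needs in a general $k$-uniform CNF. When \F moves last, they showed that the answer is $\Theta(\sqrt2^{\,k})$. When \T moves last, they proved bounds of $\Omega(1.5^k)$ and $O(r^k)$, where $r=(1+\sqrt5)/2$, and conjectured that $\Theta(r^k)$ is the truth. Their construction has a Fibonacci number of clauses, about $1.17\,r^k$ when \T also moves first. We know of no later improvement to either bound. We improve the lower bound by an exponential factor and the upper bound by a constant factor.

\begin{informal}[informal]
If \T moves first and last, then the smallest $k$-uniform CNF on which \F can force a win has at least $1.524^k$ and at most $\lceil r^k\rceil$ clauses.
\end{informal}

In our construction, as in the Fibonacci construction, \F wins by a strategy with two special features. It is \emph{one-sided}: like Maker, he only ever assigns $0$. It is also a \emph{pairing strategy}: the variables are paired in advance, and he answers \T within each pair. Our second result shows that no construction with even one of these features can save a single further clause.

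\begin{informal}[informal]
If \T moves first and last, then the smallest $k$-uniform CNF on which \F can force a win with a one-sided strategy has exactly $\lceil r^k\rceil$ clauses. The same holds for pairing strategies.
\end{informal}

Our lower bounds use the potential method of \cite{ES}, together with the idea from \cite{RW} that \T can set aside a ``zugzwang'' pair of variables and wait for \F to play in it. The main new ingredient in the $1.524^k$ bound is a potential that credits \T in advance with one fifth of the value of her best move. Our upper bound combines a two-variable gadget from \cite{RW} with a partition of the boolean cube that comes from the cube tilings of Lagarias and Shor \cite{LS,Kis}.

\section{Results}

An instance $(\varphi,X)$ consists of a finite set $X$ of variables and a CNF $\varphi$ over $X$, which need not use all of $X$. On each turn, the player to move selects an unassigned variable of $X$ and sets it to $0$ or $1$. Once all of $X$ is assigned, \T wins if $\varphi$ is true and \F wins otherwise. We say that a player \emph{wins} an instance if that player has a winning strategy. The literals of a clause are always on distinct variables, and $\varphi$ is \emph{$k$-uniform} if each clause has exactly $k$ of them.

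\begin{definition}[\cite{RW}]
For $a,b\in\{\T,\F\}$, let $M_{k,a\cdots b}$ be the least number of clauses in a $k$-uniform instance that \F wins when $a$ moves first and $b$ moves last.
\end{definition}

Thus a $\T\cdots\T$ instance is one in which \T starts and $|X|$ is odd. The bounds of \cite[Theorem~2]{RW} are $1.5^k\le M_{k,\T\cdots\T}\le\Fib_{k+2}$, where $\Fib_1=\Fib_2=1$.

\begin{theorem}[formal] \label{thm:main}
$1.524^k\le M_{k,\T\cdots\T}\le\lceil r^k\rceil$ for all $k\ge0$.
\end{theorem}

The new upper bound is smaller than the old one for every $k\ge4$. For $k=4,5,6,7$ it gives $7,12,18,30$ in place of $8,13,21,34$.

\begin{definition}
A strategy for \F in a $\T\cdots\T$ instance is \emph{one-sided} if each of its moves assigns $0$. It is a \emph{pairing strategy} if all variables but one are split into pairs before the game, so that whenever \T assigns a variable whose partner is unassigned, \F assigns the partner on his next move.
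\end{definition}

A one-sided strategy may choose its variables in any way, and a pairing strategy may choose its values in any way. Neither notion restricts \T or the signs of the literals in $\varphi$.

\begin{theorem}[formal] \label{thm:exact}
For all $k\ge0$, the least number of clauses in a $k$-uniform $\T\cdots\T$ instance in which \F has a one-sided winning strategy is $\lceil r^k\rceil$. The least number for which \F has a winning pairing strategy is also $\lceil r^k\rceil$.
\end{theorem}

By \cite[Observation~1]{RW}, $M_{k,\F\cdots b}=M_{k-1,\T\cdots b}$ for all $k\ge1$ and $b\in\{\T,\F\}$. Hence Theorem~\ref{thm:main} also covers the case where \F starts.

\begin{corollary}
$1.524^{k-1}\le M_{k,\F\cdots\T}\le\lceil r^{k-1}\rceil$ for all $k\ge1$.
\end{corollary}

The upper bounds in both theorems follow from Lemma~\ref{lem:upper}. The lower bounds in Theorem~\ref{thm:exact} are Lemmas~\ref{lem:onesided} and~\ref{lem:pairing}, and the lower bound in Theorem~\ref{thm:main} is Lemma~\ref{lem:general}.

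\section{Upper bound}

We begin with the idea. Given pairs of variables $\{x_i,y_i\}$, \F can put a $0$ in every pair. Then, for each $i$, either $(x_i)$ or $(\ol x_i\lor y_i)$ is false. The construction of \cite{RW} strings these pieces of widths $1$ and $2$ together until the width reaches $k$. It is wasteful at width $k-1$, where the longer piece no longer fits.

We instead arrange $k$ pairs in a cycle and tile the cycle with squares and dominoes. A square on $i$ contributes $x_i$, and a domino on $i,i+1$ contributes $\ol x_i\lor y_i$. Every tiling then gives a clause of width exactly $k$.

The underlying covering of the $x$-assignments is known. For odd $k$, the cyclic words made of the blocks $0$ and $1{*}$, together with the point $1^k$, partition $\{0,1\}^k$ into subcubes. This partition arises from the work of Lagarias and Shor \cite{LS}; see Kisielewicz \cite{Kis} and Filmus et al.\ \cite[Section~2.2]{FHK}. We include a proof of the part we need.

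\begin{lemma} \label{lem:upper}
For every $k\ge0$ there is a $k$-uniform $\T\cdots\T$ instance with $\lceil r^k\rceil$ clauses in which \F has a winning strategy that is both one-sided and a pairing strategy.
\end{lemma}

\begin{proof}
For $k=0$, take the empty clause and one variable. For $k\ge1$, let $X$ consist of the pairs $\{x_i,y_i\}$ for $i\in\mathbb Z_k$ and one dummy variable. For every $S\subseteq\mathbb Z_k$ with $S\cap(S+1)=\emptyset$, the CNF has the clause
\[
C_S~=~\bigvee_{i\in S}(\ol x_i\lor y_i)~\lor\bigvee_{i\notin S\cup(S+1)}x_i ,
\]
which has $2|S|+(k-2|S|)=k$ literals. If $k$ is odd, the CNF also has the clause $D=\bigvee_{i\in\mathbb Z_k}y_i$.

The number of sets $S$ is the trace of $\bigl(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\bigr)^k$, which is the Lucas number $r^k+(-1/r)^k$. This integer equals $\lceil r^k\rceil$ for even $k$ and $\lceil r^k\rceil-1$ for odd $k$. In both cases there are $\lceil r^k\rceil$ clauses in all.

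\F plays as follows. If \T has just assigned a variable whose partner is unassigned, he sets the partner to $0$. Otherwise he sets an arbitrary unassigned variable to $0$. In the final assignment, $x_i=1$ therefore implies $y_i=0$. We find a false clause:
\begin{itemize}
\item Suppose every $x_i$ is $1$, so every $y_i$ is $0$. If $k$ is odd then $D$ is false. If $k$ is even then $C_S$ is false for $S=\{0,2,\ldots,k-2\}$.
\item Suppose some $x_i$ is $0$. Split the indices $i$ with $x_i=1$ into maximal cyclic runs, and let $S$ contain the first, third, fifth, \ldots\ index of each run. Then $S\cap(S+1)=\emptyset$. For $i\in S$ we have $x_i=1$ and $y_i=0$. Every run lies inside $S\cup(S+1)$, so $x_i=0$ for all $i$ outside this set. Hence $C_S$ is false.\qedhere
\end{itemize}
\end{proof}

\section{Lower bounds}

\subsection{Notation}

A \emph{position} is a $\T\cdots\T$ instance $(\psi,Y)$. From now on a CNF is a multiset of clauses, so clauses that become equal are still counted separately. Let $u$ and $v$ be literals on distinct variables. We use the following operations:
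\begin{itemize}
\item $\psi[u]$ is the result of setting $u=1$: delete the clauses containing $u$, and erase $\ol u$ from the others. We write $\psi[u,v]$ for $\psi[u][v]$.
\item $\psi[u\ne v]$ is the result of setting the pair aside, as in \cite{RW}: delete the clauses that contain both $u,v$ or both $\ol u,\ol v$, and erase $u,\ol u,v,\ol v$ from the others.
\end{itemize}
When we regard $\psi[u,v]$ or $\psi[u\ne v]$ as a position, its variable set is $Y$ without the variables of $u$ and $v$.

Each proof fixes a base $\lambda\in(1,2)$ and uses the potential
\[
p(C)=\lambda^{-|C|},\qquad p(\psi)=\sum_{C\in\psi}p(C).
\]
The \emph{type} of a clause with respect to a literal $u$ is $+$ if the clause contains $u$, is $-$ if it contains $\ol u$, and is $0$ otherwise. A clause of type $a$ with respect to $u$ has type $-a$ with respect to $\ol u$. Define functions $m$, $\gamma=1-m$, and $z$ by these tables:
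\[
\begin{array}{c|cc}
a&m(a)&\gamma(a)\\\hline
+&0&1\\
0&1&0\\
-&\lambda&1-\lambda
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
z(a,b)&b=+&b=0&b=-\\\hline
a=+&0&\lambda&\lambda^2\\
a=0&\lambda&1&\lambda\\
a=-&\lambda^2&\lambda&0
\end{array}
\]
Suppose a clause has types $a,b$ with respect to $u,v$. Its potential is multiplied by $m(a)$ in $\psi[u]$, by $m(a)m(b)$ in $\psi[u,v]$, and by $z(a,b)$ in $\psi[u\ne v]$, where a multiplier of $0$ means that the clause is deleted. A surviving clause keeps its types with respect to literals on the other variables.

The \emph{gain} of a literal $u$ is
\[
g(\psi,u)~=~p(\psi)-p(\psi[u])~=~\sum_{C\in\psi}p(C)\,\gamma(\text{type of $C$ with respect to $u$}).
\]
Since $\lambda<2$, we have $m(a)+m(-a)\le2$ for each type $a$, and so
\begin{equation} \label{eq:avg}
\tfrac12\,p(\psi[u])+\tfrac12\,p(\psi[\ol u])~\le~p(\psi).
\end{equation}
In particular, every variable has a literal of nonnegative gain.

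\subsection{Removing two variables}

All three lower bounds are proved by induction on the number of variables. The following observation supplies the base case, and the lemma after it supplies the smaller positions for the inductive step.

\begin{observation} \label{obs:base}
If \F wins $(\psi,\{x\})$, then $p(\psi[x])$, $p(\psi[\ol x])$, and $p(\psi)$ are all at least $1$.
\end{observation}

\begin{proof}
Both of \T's moves lose, so $\psi[x]$ and $\psi[\ol x]$ each contain an empty clause, which has potential $1$. Now apply \eqref{eq:avg}.
\end{proof}

\begin{lemma} \label{lem:reduce}
Let $\sigma$ be a winning strategy for \F in a position $(\psi,Y)$ with $|Y|\ge3$, and let $u,v$ be literals on distinct variables of $Y$.
\begin{itemize}
\item[\upshape(a)] If $\sigma$ answers the opening move $u=1$ with $v=1$, then \F wins $\psi[u,v]$.
\item[\upshape(b)] \F wins $\psi[u\ne v]$.
\item[\upshape(c)] If $\sigma$ is one-sided and $u,v$ are negative literals, then \F wins $\psi[u,v]$.
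\end{itemize}
In each part, the new winning strategy can be taken to be one-sided if $\sigma$ is one-sided. It can be taken to be a pairing strategy if $\sigma$ is a pairing strategy in which the variables of $u$ and $v$ are partners.
\end{lemma}

\begin{proof}
For (a), \F continues with $\sigma$.

For (b) and (c), let $Z$ consist of the variables of $u$ and $v$. While playing the real game on $Y\setminus Z$, \F runs $\sigma$ in a simulated game on $Y$. He copies each real move of \T into the simulation, and he copies each move of $\sigma$ in $Y\setminus Z$ into the real game. If $\sigma$ assigns a variable of $Z$, the simulated \T at once assigns the other one, and it is $\sigma$'s turn again. In (b) she chooses the value that makes $u\ne v$. In (c) she chooses $0$, which makes $u=v=1$ because $\sigma$ is one-sided. The real game ends with a move of \T. If $Z$ is still untouched then, $\sigma$ has to move in $Z$, and the simulation is finished by the same rule.

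Some clause $C$ of $\psi$ is false at the end of the simulation. In (b), since $u\ne v$, this clause contains neither both of $u,v$ nor both of $\ol u,\ol v$. In (c), it contains neither $u$ nor $v$. In either case the part of $C$ outside $Z$ is a clause of the smaller CNF, and it is false in the real game.

Finally, in all three parts every real move of \F is a move of $\sigma$, so one-sidedness is preserved. Suppose $\sigma$ is a pairing strategy and $Z$ is one of its pairs. If \T opens another pair, then $\sigma$ immediately takes the partner, which lies in $Y\setminus Z$, and so \F does the same in the real game.
\end{proof}

\subsection{F is restricted}

In this subsection $\lambda=r$. We write $q=1/r=r-1$, so that $q+q^2=1$ and $2q^2+q^3=1$.

\begin{lemma} \label{lem:onesided}
A $k$-uniform $\T\cdots\T$ instance in which \F has a one-sided winning strategy has at least $\lceil r^k\rceil$ clauses.
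\end{lemma}

\begin{proof}
Each clause has potential $r^{-k}$, so it suffices to show that $p(\psi)\ge1$ whenever \F has a one-sided winning strategy $\sigma$ in a position $(\psi,Y)$. We use induction on $|Y|$, starting from Observation~\ref{obs:base}.

Let $|Y|\ge3$, and choose a positive literal $x$ with $g(\psi,x)$ as large as possible. Say $\sigma$ answers $x=1$ by setting the variable $y$ to $0$. By parts (a) and (c) of Lemma~\ref{lem:reduce}, \F has one-sided winning strategies in $\psi[x,\ol y]$ and $\psi[\ol x,\ol y]$. By induction,
\begin{equation} \label{eq:onesided}
1~\le~2q^2\,p(\psi[x,\ol y])+q^3\,p(\psi[\ol x,\ol y]).
\end{equation}
A clause $C$ of types $a,b$ with respect to $x,y$ contributes $p(C)\cdot\bigl(2q^2m(a)+q^3m(-a)\bigr)m(-b)$ to the right side. The left table below lists this multiplier of $p(C)$, and the right table lists $1+q\gamma(b)-q\gamma(a)$.
\[
\begin{array}{c|ccc}
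&b=+&b=0&b=-\\\hline
a=+&q&q^2&0\\
a=0&r&1&0\\
a=-&2&2q&0
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
&b=+&b=0&b=-\\\hline
a=+&1&q^2&0\\
a=0&r&1&q\\
a=-&2&1+q^2&1
\end{array}
\]
Each entry on the left is at most the corresponding entry on the right. Summing over the clauses and using \eqref{eq:onesided} and the choice of $x$, we get
\[
1~\le~p(\psi)+q\,g(\psi,y)-q\,g(\psi,x)~\le~p(\psi).\qedhere
\]
\end{proof}

\begin{lemma} \label{lem:pairing}
A $k$-uniform $\T\cdots\T$ instance in which \F has a winning pairing strategy has at least $\lceil r^k\rceil$ clauses.
\end{lemma}

\begin{proof}
We show by induction on $|Y|$ that $p(\psi)\ge1$ whenever \F has a winning pairing strategy in $(\psi,Y)$. The base case is again Observation~\ref{obs:base}.

Let $|Y|\ge3$ and fix one pair. Each of \T's four opening moves in this pair, together with \F's answer, determines a corner of the square $\{0,1\}^2$. These corners meet all four sides of the square. So two of them are opposite, since otherwise they would all lie on one side and miss the parallel side. Hence there are literals $u,v$ on the two variables such that, by Lemma~\ref{lem:reduce}(a), \F has winning pairing strategies in $\psi[u,v]$ and $\psi[\ol u,\ol v]$. By Lemma~\ref{lem:reduce}(b) he also has one in $\psi[u\ne v]$. By induction,
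\[
1~\le~q^2\,p(\psi[u,v])+q^2\,p(\psi[\ol u,\ol v])+q^3\,p(\psi[u\ne v]).
\]
On the right side, a clause of types $a,b$ with respect to $u,v$ has its potential multiplied by
\begin{itemize}
\item $2q^2+q^3=1$ if $a=b=0$;
\item $(q^2+q^3)r=1$ if exactly one of $a,b$ is $0$;
\item $q^2r^2=1$ if $a=b\ne0$;
\item $q^3r^2=q$ if $a=-b\ne0$.
\end{itemize}
So the right side is at most $p(\psi)$.
\end{proof}

\subsection{F is unrestricted}

We first explain why $p$ alone cannot be kept from increasing once $\lambda>1.5$. Consider
\[
(x_1\lor\ol x_2)\land(x_2\lor\ol x_3)\land(x_3\lor\ol x_1),
\]
which has potential $3/\lambda^2$. Any move of \T satisfies one clause. If \F responds by making the other literal of that clause true, two complementary unit clauses remain. Their potential is $2/\lambda$, which exceeds $3/\lambda^2$ when $\lambda>1.5$. Setting a pair aside does no better.

However, this round also multiplies the gain of \T's best move by $\lambda$. We let her count part of that gain ahead of time. For a position $(\psi,Y)$, define
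\[
P(\psi)~=~p(\psi)-\tfrac15\max_{u}g(\psi,u)~=~\tfrac45\,p(\psi)+\tfrac15\min_{u}p(\psi[u]),
\]
where $u$ ranges over all literals on variables of $Y$. By \eqref{eq:avg}, we have $P(\psi)\le p(\psi)$.

\begin{lemma} \label{lem:general}
$M_{k,\T\cdots\T}\ge1.524^k$.
\end{lemma}

\begin{proof}
Fix $\lambda=1.524$. The inductive step is the following claim, proved below.

\begin{claim} \label{clm:step}
If \F wins a position $(\psi,Y)$ with $|Y|\ge3$, then \F wins some position $(\psi',Y')$ with $|Y'|=|Y|-2$ and $P(\psi')\le P(\psi)$.
\end{claim}

Suppose \F wins a $k$-uniform $\T\cdots\T$ instance $(\varphi,X)$. Applying Claim~\ref{clm:step} repeatedly, we reach a one-variable position $\psi$ that \F wins and that satisfies $P(\psi)\le P(\varphi)$. Observation~\ref{obs:base} gives $P(\psi)\ge1$. Thus $p(\varphi)\ge P(\varphi)\ge1$, and $\varphi$ has at least $\lambda^k$ clauses.
\end{proof}

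\begin{proof}[Proof of Claim~\ref{clm:step}]
Fix a winning strategy $\sigma$ for \F, and choose three literals:
\begin{itemize}
\item $u$ has the largest gain in $\psi$. Write $g^*=g(\psi,u)\ge0$, so that $P(\psi)=p(\psi)-\frac15g^*$.
\item $v$ is such that $\sigma$ answers the opening move $u=1$ with $v=1$.
\item $w$ is such that $\sigma$ answers the opening move $v=0$ with $w=1$.
\end{itemize}
Both opening moves are made in the same position $(\psi,Y)$. By Lemma~\ref{lem:reduce}, \F wins all of
\[
\psi_1=\psi[u,v],\qquad\psi_2=\psi[u\ne v],\qquad\psi_3=\psi[\ol v,w].
\]
It suffices to show that some convex combination of $P(\psi_1),P(\psi_2),P(\psi_3)$ is at most $P(\psi)$.

Throughout, $a,b,c$ denote the types of a clause $C\in\psi$ with respect to $u,v,w$. Define
\[
\chi(a)=1-\tfrac15\gamma(a),\qquad
\eta(c)=1-\tfrac15\bigl(\tfrac34\gamma(c)+\tfrac14\gamma(-c)\bigr).
\]
We have $\lambda^2=2.322576$ and the following exact values:
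\[
\begin{array}{c|ccc}
&+&0&-\\\hline
\gamma&1&0&-0.524\\
\chi&0.8&1&1.1048\\
\eta&0.8762&1&1.0286
\end{array}
\]
By the choice of $u$,
\begin{equation} \label{eq:P}
P(\psi)=\sum_{C\in\psi}p(C)\,\chi(a).
\end{equation}
The variable of $v$ differs from those of $u$ and $w$, so there are three cases.

\medskip\noindent\textbf{Case 1: $w=u$.}
Here $\psi_3=\psi[u,\ol v]$. Applying \eqref{eq:avg} to the CNF $\psi[u]$ and the literal $v$ gives
\[
\tfrac12P(\psi_1)+\tfrac12P(\psi_3)~\le~\tfrac12p(\psi_1)+\tfrac12p(\psi_3)~\le~p(\psi[u])~=~p(\psi)-g^*~\le~P(\psi).
\]

\medskip\noindent\textbf{Case 2: $w=\ol u$.}
Here $\psi_3=\psi[\ol u,\ol v]$. Since $P\le p$,
\[
0.4755\,P(\psi_1)+0.1805\,P(\psi_2)+0.344\,P(\psi_3)~\le~\sum_{C\in\psi}p(C)\,N(a,b),
\]
where
\[
N(a,b)=0.4755\,m(a)m(b)+0.1805\,z(a,b)+0.344\,m(-a)m(-b).
\]
The values of $N$, rounded up to four decimal places, are:
\[
\begin{array}{c|ccc|c}
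&b=+&b=0&b=-&\chi(a)\\\hline
a=+&0.7990&0.7994&0.4193&0.8\\
a=0&0.7994&1&0.9998&1\\
a=-&0.4193&0.9998&1.1044&1.1048
\end{array}
\]
Thus $N(a,b)\le\chi(a)$ always holds, and by \eqref{eq:P} the convex combination is at most $P(\psi)$.

\medskip\noindent\textbf{Case 3: $u,v,w$ are on three distinct variables.}
The variable of $w$ is still available in $\psi_1$ and $\psi_2$, and the variable of $u$ is still available in $\psi_3$. The largest gain in a position is at least any weighted average of gains there, so
\begin{align*}
P(\psi_i)~&\le~p(\psi_i)-\tfrac15\bigl(\tfrac34\,g(\psi_i,w)+\tfrac14\,g(\psi_i,\ol w)\bigr)\qquad\text{for $i=1,2$},\\
P(\psi_3)~&\le~p(\psi_3)-\tfrac15\,g(\psi_3,u).
\end{align*}
Expanding the right sides clause by clause gives
\begin{equation} \label{eq:G}
0.58\,P(\psi_1)+0.06\,P(\psi_2)+0.36\,P(\psi_3)~\le~\sum_{C\in\psi}p(C)\,G(a,b,c),
\end{equation}
where
\[
G(a,b,c)=\bigl(0.58\,m(a)m(b)+0.06\,z(a,b)\bigr)\,\eta(c)+0.36\,m(-b)\,m(c)\,\chi(a).
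\]
We compare $G$ with
\[
H(a,b,c)=1-0.562\,\gamma(a)+0.085\,\gamma(-a)+0.046\,\gamma(b)+0.231\,\gamma(-c).
\]
The next table lists all $27$ combinations of types, with $G$ rounded up and $H$ rounded down to four decimal places.
\[
\begin{array}{cc|cc|cc|cc}
&&\multicolumn{2}{c|}{c=+}&\multicolumn{2}{c|}{c=0}&\multicolumn{2}{c}{c=-}\\
a&b&G&H&G&H&G&H\\\hline
+&+&0&0.3184&0.4390&0.4394&0.6690&0.6704\\
+&0&0.0802&0.2724&0.3795&0.3934&0.5330&0.6244\\
+&-&0.1222&0.2483&0.1394&0.3693&0.1434&0.6003\\\hline
0&+&0.0802&0.9249&0.6401&1.0460&0.9302&1.2770\\
0&0&0.5608&0.8789&1&1&1.2070&1.2310\\
0&-&0.8547&0.8548&0.9754&0.9758&1.0033&1.2068\\\hline
-&+&0.1222&1.3044&0.7455&1.4254&1.0671&1.6564\\
-&0&0.8547&1.2584&1.3731&1.3794&1.6094&1.6104\\
-&-&1.1804&1.2343&1.3471&1.3553&1.3857&1.5863
\end{array}
\]
In every case $G\le H$. Since no literal has gain above $g^*$ in $\psi$, the right side of \eqref{eq:G} is at most
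\begin{align*}
\sum_{C\in\psi}p(C)\,H(a,b,c)
~&=~p(\psi)-0.562\,g^*+0.085\,g(\psi,\ol u)+0.046\,g(\psi,v)+0.231\,g(\psi,\ol w)\\
~&\le~p(\psi)-(0.562-0.085-0.046-0.231)\,g^*\\
~&=~p(\psi)-\tfrac15\,g^*~=~P(\psi).\qedhere
\end{align*}
\end{proof}

\end{document}
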